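\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[a4paper,centering]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{A}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\bW{{\mathbb W}}
\def\Y{{\mathscr Y}}
\def\cP{{\mathscr P}}
\def\F{{\mathcal F}}
\def\W{{\mathcal W}}
\def\cN{{\mathcal N}}
\def\sK{{\mathsf K}}
\def\sE{{\mathsf E}}
\def\de{{\rm d}}
\def\BL{{\rm BL}}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\title[Backward--forward systems with a scalar common shock]
{Global well-posedness of backward--forward systems with
probability-valued strategies and a monotone scalar common shock}
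\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Forward--backward stochastic differential equations,
measure-valued dynamics, regularization by noise, conditional propagation of chaos.}
\subjclass[2020]{60H10, 60H50, 49N80}

\begin{document}

\begin{abstract}
In the backward--forward systems introduced by Melchor Hernandez, the strategy
distribution of each agent moves forward in time without noise, while its state
solves a backward equation driven by a common Brownian motion. Under Lipschitz,
mass-conservation and positivity assumptions, these systems are known to be well
posed for short times. We treat every finite horizon when the state is scalar
and its terminal value is a Lipschitz, uniformly increasing functional of the
Brownian path, such as $\sigma B_T$ with $\sigma>0$ arbitrarily small. For one
agent, well-posedness then holds with no further condition on the coefficients.
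This follows from a theorem on Lipschitz forward--backward equations with a
scalar backward component and a noiseless, Banach-valued forward component of
bounded velocity. For populations whose driver is linear in the agent's own
state and sees the strategies only through the population law, we obtain
well-posedness and conditional propagation of chaos at the sampling rate of the
marks, for any square-integrable law of additive terminal offsets and initial
strategies. Uniqueness can fail without the shock, for states of dimension two or
more, and for two agents whose driver contains their own strategy.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Populations of agents described by a state and a mixed strategy have a
well-developed mean-field theory when both components evolve forward in time
\cite{AFMS,MS}. Melchor Hernandez \cite{MH} proposed a forward-looking version, in
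which the state is the present value of a random terminal outcome. Given a
compact metric space $U$ of strategies and a Brownian motion $B$ shared by all
agents, the states $Y^i\in\R^d$ and the strategy distributions $\mu^i\in\cP(U)$
solve
\begin{equation}\label{system}
\begin{cases}
\displaystyle Y_t^i=\xi^i+\int_t^T H\bigl(Z_s^i,(Y_s^i,\mu_s^i),\nu_s^N\bigr)\,\de s
-\int_t^T Z_s^i\,\de B_s,\\[0.8em]
\displaystyle \mu_t^i=\overline\mu_0^i
+\int_0^t F\bigl(Z_s^i,(Y_s^i,\mu_s^i),\nu_s^N\bigr)\,\de s,
\qquad i=1,\dots,N,
\end{cases}
\end{equation}
where $\nu_t^N=\frac1N\sum_i\delta_{(Y_t^i,\mu_t^i)}$. It is shown in \cite{MH}
that, for small $T$, this system is well posed and converges to a conditional
mean-field limit, with a rate when there are finitely many types of agents. Two
problems are left open there: longer horizons, and rates for general
distributions of the agents' characteristics, or marks.

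The first problem has a real obstruction. With deterministic terminal values,
\eqref{system} contains a two-point boundary value problem, which may have several
solutions: an expectation about the future moves the strategies in a way that
confirms it. The usual global results for forward--backward equations do not
apply. They require a nondegenerate forward diffusion \cite{MPY,Del02}, monotone
coefficients \cite{PW}, or sign and size conditions on their derivatives
\cite{MWZZ,HL}. In \eqref{system} the forward component has no diffusion, may be
infinite-dimensional, and has a velocity with no sign structure.

We show that, for a scalar state, all such conditions can be replaced by a
condition on the terminal value. Call a functional $G$ of the Brownian path a
\emph{monotone shock} if it is Lipschitz and there is $\sigma>0$ such that
$G(\omega+\varphi)\ge G(\omega)+\sigma\varphi(T)$ for every nondecreasing path
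$\varphi$ starting at zero. The basic example is $\sigma B_T$.

\begin{thm*}[Informal statement of Theorems \ref{thm:scalar} and \ref{thm:one}]
Let $d=N=1$ and let the terminal value be a monotone shock. For all coefficients
satisfying the assumptions of \cite{MH} and every $T>0$, system \eqref{system} has
exactly one solution. The same holds for a noiseless forward equation with
bounded Lipschitz velocity in any separable Banach space.
\end{thm*}

The shock may be arbitrarily small and path dependent, and the forward velocity
may depend on $Z$. Since the forward state can be infinite-dimensional, it can
describe a whole population. We say that the driver is of \emph{common-value
type} if $H(z,(y,\lambda),\Psi)=by+H_0(z,\Psi)$.

\begin{thm*}[Informal statement of Theorem \ref{thm:chaos}]
Let $d=1$, let the driver be of common-value type, and let each terminal value be
an individual offset plus a common monotone shock. For every admissible $F$ and
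every $T>0$, the particle systems and their conditional limit are well posed. If
$m_t$ is the conditional limiting law, $\rho$ is the square-integrable law of the
marks and $\rho^N$ is their empirical law, then
\[
\E\sup_{t\le T}\W_1(\nu^N_t,m_t)^2\le C\,\E\,\W_1(\rho^N,\rho)^2 .
\]
The same bound holds for the squared distance between particles and limiting
copies.
\end{thm*}

This answers both questions of \cite{MH} for this class of models. Our last
result explains the restrictions.

\begin{thm*}[Informal statement of Theorem \ref{thm:sharp}]
For one agent, uniqueness can fail if $d=1$ and there is no shock, and if $d\ge2$
and the terminal value is $\sigma B_T$. For $d=1$ and a driver
$az+by+r(\lambda)+H_1(\Psi)$, a monotone shock gives uniqueness for all admissible
$F$ and all populations if and only if $r$ is constant.
\end{thm*}

The closest earlier idea that we know is due to Frankel and Pauzner \cite{FP}; see
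also \cite{BFP} and the survey \cite{GMP}. They showed that Brownian payoff shocks
give a unique equilibrium in a dynamic game with two actions and strategic
complementarities, by translating the shock and comparing equilibria. We use the
same idea of translation. Here, however, the forward state carries no order and
the coefficients have no complementarity.

In mean field games, common noise is known to restore uniqueness when it acts
nondegenerately on the relevant forward variable \cite{FT,Del19,BCCD}. For noise
entering through an additional variable, Bertucci and Meynard \cite{BM} obtain
global Lipschitz solutions under monotonicity assumptions. A sign condition also
underlies the degenerate equations of \cite{CD}, and submodularity yields
existence without uniqueness in \cite{Dia}. The simplest Markovian case of our
problem is close to the equation $\partial_tu=\partial_{ww}u+u\,\partial_xu+f$. It
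was solved for short times in \cite{AP}, and the condition $\partial_wu\ne0$ was
used in \cite{CPP} to prove smoothness of given solutions. For propagation of chaos
in backward systems we refer to \cite{LT,Mor,GHW}. Our estimate has the form of
Dobrushin's bound for Vlasov equations \cite{Dob}.

The proof follows the continuation method for decoupling fields
\cite{Del02,FI,MWZZ}. We must bound the Lipschitz constant $\ell$ of $Y_t$ as a
function of the forward state. A comparison principle, of the kind known for scalar
backward components \cite{CM,MWZZ}, shows that any displacement of the forward
state is dominated by a proportional shift of the terminal value. That shift is in
turn dominated by a translation of the Brownian path, which we estimate by a
change of measure, as in Bismut's method \cite{Bis}. Because the velocity depends
on $Z$, one such estimate only returns $\ell\le C\ell$. Applying it on the two time
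scales $\ell^{-4/3}$ and $\ell^{-2}$ gives $\ell\le C\ell^{2/3}$, which closes the
argument.

Section \ref{sec:prelim} fixes the setting and the assumptions. The results are
stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section
\ref{sec:app} applies them to replicator dynamics.

\section{Preliminaries}\label{sec:prelim}

\subsection{Our setting}
Let $U$ be a compact metric space. For a finite signed measure $\lambda$ on $U$, set
\[
\|\lambda\|_\BL=\sup\Bigl\{\int_U\phi\,\de\lambda:\ \|\phi\|_\infty+{\rm Lip}(\phi)\le1\Bigr\}.
\]
The completion $\mathscr F(U)$ of the signed measures in this norm is a separable
Banach space, in which $\cP(U)$ is compact and convex. We regard
$\Y=\R^d\times\cP(U)$ as a subset of $\mathfrak S=\R^d\times\mathscr F(U)$, with norm
$|y|+\|\lambda\|_\BL$. The set $\cP_1(\Y)$ of laws with finite first moment carries
the Wasserstein distance $\W_1$. We write $\overline y(\Psi)=\int y\,\Psi(\de y,\de\lambda)$.

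Fix $T>0$. Let $B$ be a $d$-dimensional Brownian motion, with augmented filtration
$(\F^B_t)$. We work with the augmented filtration $(\F_t)$ generated by $B$ and by
an independent random element, possibly constant, that is known at time zero.
Martingale representation holds in $(\F_t)$ \cite[Lemma 2.3]{MH}. A pair $(Y,Z)$ on
an interval $[t,t_1]$ is called \emph{square integrable} if $Y$ is continuous and
adapted, $Z$ is predictable, and
\[
\cN(Y,Z)^2:=\E\Bigl[\sup_{s\in[t,t_1]}|Y_s|^2+\int_t^{t_1}|Z_s|^2\,\de s\Bigr]<\infty .
\]
A solution of \eqref{system} consists of square-integrable pairs $(Y^i,Z^i)$ with
values in $\R^d\times\R^{d\times d}$ and continuous adapted $\cP(U)$-valued
processes $\mu^i$. Matrices carry the Frobenius norm, and $\|\cdot\|_2$ denotes the
norm of $L^2(\Omega)$.

We use the following classical facts \cite{PP,EPQ}.

\begin{lem}\label{lem:bsde}
Let $\phi(s,y,z)$ be progressively measurable and $K$-Lipschitz in $(y,z)$, with
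$\E\int|\phi(s,0,0)|^2\de s<\infty$, and let $\eta\in L^2(\F_{t_1})$. The backward
equation on $[t,t_1]$ with driver $\phi$ and terminal value $\eta$ has a unique
square-integrable solution $(Y,Z)$. If $t_1-t\le1$ and $(Y',Z')$ corresponds to
another such pair $(\phi',\eta')$, then
\[
\cN(Y-Y',Z-Z')^2\le C_K\,\E\Bigl[|\eta-\eta'|^2
+\int_t^{t_1}|\phi-\phi'|^2(s,Y'_s,Z'_s)\,\de s\Bigr].
\]
If $\eta\in L^4$ and $\phi(\cdot,0,0)$ is bounded, then $\sup|Y|$ and
$(\int|Z|^2\de s)^{1/2}$ belong to $L^4$.
\end{lem}

\subsection{Assumptions}
The coefficients $H$ and $F$ are defined on $\R^{d\times d}\times\Y\times\cP_1(\Y)$
and take values in $\R^d$ and $\mathscr F(U)$, respectively. The first four
assumptions are those of \cite{MH}.

\begin{ass}\label{A1} $H$ is Lipschitz, with constant $L_H$.\end{ass}
\begin{ass}\label{A2} $F$ is Lipschitz, with constant $L_F$.\end{ass}
\begin{ass}\label{A3} All values of $F$ have total mass zero.\end{ass}
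\begin{ass}\label{A4} For some $\kappa>0$, $F(z,(y,\lambda),\Psi)+\kappa\lambda$ is
always a nonnegative measure.\end{ass}

Together, A\ref{A3} and A\ref{A4} give
\begin{equation}\label{bounded}
\lambda+\kappa^{-1}F(z,(y,\lambda),\Psi)\in\cP(U),
\qquad\text{and hence}\qquad \|F\|_\BL\le2\kappa .
\end{equation}

The next assumption describes the shock when $d=1$. Let $\bW$ be the space of
continuous paths $\omega:[0,T]\to\R$ with $\omega(0)=0$, with the uniform norm.

\begin{ass}\label{A5}
The map $G:\bW\to\R$ is $\Lambda$-Lipschitz, and there is $\sigma>0$ such that
\[
G(\omega+\varphi)\ge G(\omega)+\sigma\varphi(T)
\]
for all $\omega\in\bW$ and all nondecreasing $\varphi\in\bW$.
\end{ass}

\begin{rem}\label{rem:examples}
Necessarily $\sigma\le\Lambda$. The assumption holds for $\sigma\omega(T)$, and it is
preserved when one adds a nondecreasing Lipschitz functional such as $\max\omega$ or
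$\int_0^T\omega(s)\,\de s$. By linearization, it also holds for the terminal value of
a scalar diffusion with Lipschitz drift and constant positive volatility.
Decreasing shocks are covered by replacing $(B,Z)$ with $(-B,-Z)$.
\end{rem}

The last assumption is used only for populations.

\begin{ass}\label{A6}
There are $b\in\R$ and a function $H_0$ such that $H(z,(y,\lambda),\Psi)=by+H_0(z,\Psi)$.
\end{ass}

\subsection{Agent marks and the conditional limit}
Let $d=1$. The marks $\Theta^i=(\gamma^i,\overline\mu^i_0)\in\Y$, $i\ge1$, are
$\F_0$-measurable and i.i.d.\ with law $\rho$. We assume
\begin{equation}\label{data}
\xi^i=\gamma^i+G(B),\qquad \E|\gamma^1|^2<\infty,
\end{equation}
and put $\rho^N=\frac1N\sum_{i\le N}\delta_{\Theta^i}$. The conditional limit of
\eqref{system} is
\begin{equation}\label{limit}
\begin{cases}
\displaystyle \overline Y{}^i_t=\xi^i
+\int_t^TH\bigl(\overline Z{}^i_s,(\overline Y{}^i_s,\overline\mu^i_s),m_s\bigr)\de s
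-\int_t^T\overline Z{}^i_s\,\de B_s,\\[0.8em]
\displaystyle \overline\mu^i_t=\overline\mu^i_0
+\int_0^tF\bigl(\overline Z{}^i_s,(\overline Y{}^i_s,\overline\mu^i_s),m_s\bigr)\de s,
\qquad m_t=\mathcal L\bigl((\overline Y{}^i_t,\overline\mu^i_t)\mid\F^B_t\bigr).
\end{cases}
\end{equation}
As in \cite{MH}, solutions are square integrable and adapted to the filtration
generated by $\Theta^i$ and $B$, and $m$ is taken in its continuous version.

\subsection{A scalar forward--backward system}\label{sub:abstract}
Let $\sK$ be a closed subset of a separable Banach space $\sE$, and let $B$ be
one-dimensional. We consider
\begin{equation}\label{abstract}
\begin{cases}
\de X_s=v(s,X_s,Y_s,Z_s)\,\de s, & X_0=\chi,\\
\de Y_s=-f(s,X_s,Y_s,Z_s)\,\de s+Z_s\,\de B_s,\quad & Y_T=G(B)+g(X_T).
\end{cases}
\end{equation}
A solution consists of a continuous adapted $\sK$-valued process $X$ and a
square-integrable real pair $(Y,Z)$. We say that $(v,f,g)$ is \emph{admissible with
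constant $L\ge1$} if the following hold.
\begin{enumerate}
\item[(a)] The maps $v:[0,T]\times\sK\times\R^2\to\sE$,
$f:[0,T]\times\sK\times\R^2\to\R$ and $g:\sK\to\R$ are continuous and
$L$-Lipschitz in each of the variables $x,y,z$. Moreover $\|v\|\le L$.
\item[(b)] For all $t\in[0,T]$, $x\in\sK$ and $y,z\in L^1(t,T)$, the equation
$\dot x_s=v(s,x_s,y_s,z_s)$, $x_t=x$, has a $\sK$-valued solution on $[t,T]$.
\end{enumerate}
By Gronwall's lemma, two solutions in (b) satisfy
\begin{equation}\label{gronwall}
\sup_{r\in[t,s]}\|\Delta x_r\|\le e^{L(s-t)}
\Bigl(\|\Delta x_t\|+L\int_t^s(|\Delta y_r|+|\Delta z_r|)\,\de r\Bigr).
\end{equation}
Here and below $\Delta$ denotes a difference. In particular, adapted inputs produce
an adapted solution. Condition (b) is automatic if $\sK=\sE$. For probability-valued
states it follows from the damped iteration used in \cite{MH}, which we recall.

\begin{lem}\label{lem:invariance}
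Let $\sK$ be closed and convex. Let $w:[t,T]\times\sK\to\sE$ be bounded, measurable
in time and uniformly Lipschitz in $x$, with $x+\kappa^{-1}w(s,x)\in\sK$ for all
$(s,x)$. Then $\dot x_s=w(s,x_s)$ has a unique $\sK$-valued solution from every
$x\in\sK$.
\end{lem}

\begin{proof}
Starting from the constant path $x$, define
\[
x^{k+1}_s=e^{-\kappa(s-t)}x
+\int_t^s\kappa e^{-\kappa(s-r)}\bigl(x^k_r+\kappa^{-1}w(r,x^k_r)\bigr)\de r .
\]
The right-hand side is an average of points of $\sK$, so it lies in $\sK$. The
iterates converge uniformly by Picard's argument, and differentiating the limiting
identity gives the equation. Uniqueness follows from Gronwall's lemma.
\end{proof}

\section{Our results}\label{sec:results}

In all the statements, $T>0$ is arbitrary.

\begin{thm}[Global well-posedness]\label{thm:scalar}
Let $(v,f,g)$ be admissible with constant $L$, and assume {\rm A\ref{A5}}. For every
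$\chi\in L^2(\F_0;\sK)$, system \eqref{abstract} has a unique solution. The solutions
with initial states $\chi$ and $\chi'$ satisfy
\begin{equation}\label{stability}
\E\Bigl[\sup_{t\le T}\|\Delta X_t\|^2+\sup_{t\le T}|\Delta Y_t|^2
+\int_0^T|\Delta Z_t|^2\de t\Bigr]\le C_1\,\E\|\chi-\chi'\|^2,
\end{equation}
where $C_1$ depends only on $L,\Lambda,T,\sigma$. For deterministic initial states,
$Y_0$ is deterministic and $|\Delta Y_0|\le C_2\,\sigma^{-6}\|\chi-\chi'\|$, where
$C_2$ depends only on $L,\Lambda,T$.
\end{thm}

\begin{rem}
The bound on $v$ cannot be omitted. The system $\de X=Y\de t$, $\de Y=Z\de B$,
$X_0=1$, $Y_1=B_1+X_1$ has no solution, since taking expectations would give
$\E Y_0=1+\E Y_0$. For strategy dynamics, the bound is supplied by \eqref{bounded}.
\end{rem}

\begin{thm}[One agent]\label{thm:one}
Let $d=1$ and assume {\rm A\ref{A1}--A\ref{A5}}. For $N=1$, $\xi^1=G(B)$ and any
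$\F_0$-measurable initial strategy distribution, system \eqref{system} has a unique
solution. If the marks are deterministic, \eqref{limit} with data \eqref{data} also
has a unique solution.
\end{thm}

\begin{thm}[Conditional propagation of chaos]\label{thm:chaos}
Let $d=1$ and assume {\rm A\ref{A1}--A\ref{A6}} and \eqref{data}. Then \eqref{system}
has a unique solution $(Y^{i,N},Z^{i,N},\mu^{i,N})_{i\le N}$ for every $N$, and
\eqref{limit} has a unique solution for every $i$. The flow $m$ does not depend on
$i$, and the limiting copies are i.i.d.\ conditionally on $B$. Set
\[
\mathcal E_{i,N}=\sup_{t\le T}|Y^{i,N}_t-\overline Y{}^i_t|^2
+\int_0^T|Z^{i,N}_t-\overline Z{}^i_t|^2\de t
+\sup_{t\le T}\|\mu^{i,N}_t-\overline\mu^i_t\|_\BL^2 .
\]
There is a constant $C$, depending only on $L_H,L_F,\kappa,\Lambda,\sigma,T$, such that
\begin{equation}\label{chaos}
\E\Bigl[\max_{i\le N}\mathcal E_{i,N}+\sup_{t\le T}\W_1(\nu^N_t,m_t)^2\Bigr]
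\le C\,\E\,\W_1(\rho^N,\rho)^2 .
\end{equation}
The right-hand side tends to zero as $N\to\infty$.
\end{thm}

\begin{rem}\label{rem:rate}
For a law on $[0,1]$, the formula for $\W_1$ in terms of distribution functions
bounds the expected squared sampling error by $1/(4N)$. Hence \eqref{chaos} is of
order $N^{-1}$ whenever $\rho$ is a Lipschitz image of such a law. This includes
all finitely supported $\rho$.

The bound has the exact order when one component of the mark is deterministic.
Indeed, projecting onto the other component gives
$\W_1(\nu^N_0,m_0)\ge\W_1(\rho^N,\rho)$ if $\gamma^1$ is deterministic, and
$\W_1(\nu^N_T,m_T)\ge\W_1(\rho^N,\rho)$ if $\overline\mu_0^1$ is deterministic.
\end{rem}

\begin{thm}[Failure of uniqueness]\label{thm:sharp}
Let $U$ have at least two points.
\begin{enumerate}
\item[(i)] Let $d=N=1$ and $\xi^1=0$. There are coefficients satisfying
{\rm A\ref{A1}--A\ref{A4}} and a deterministic initial strategy for which
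\eqref{system} has at least two solutions.
\item[(ii)] The same holds for $d\ge2$, $N=1$ and $\xi^1=\sigma B_T$, for each
$\sigma\ne0$.
\item[(iii)] Let $d=1$ and $H(z,(y,\lambda),\Psi)=az+by+r(\lambda)+H_1(\Psi)$, where
$r$ and $H_1$ are Lipschitz and $r$ is not constant. There are a field $F$ satisfying
{\rm A\ref{A2}--A\ref{A4}} and a deterministic initial strategy, common to both
agents, for which the system with $N=2$ has at least three solutions for every
$\xi^1=\xi^2\in L^2(\F_T)$.
\end{enumerate}
\end{thm}

If $r$ is constant, the driver in (iii) satisfies A\ref{A6}. Theorems
\ref{thm:chaos} and \ref{thm:sharp}(iii) therefore give the equivalence stated in
the introduction.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
In Steps 1 and 2, $C$ depends only on $L$. Afterwards it may also depend on
$\Lambda$ and $T$. It never depends on $\sigma$ or on the constant $\ell$ introduced
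below. Since $\sigma\le\Lambda$, we may use $1\le C\sigma^{-1}$ from Step 3 on.

\step{Step 1: Regular intervals and their extension.}
For $\omega,\beta\in\bW$, put $\omega^t=\omega(\cdot\wedge t)$ and
$\omega\oplus_t\beta=\omega^t+\beta-\beta^t$. By \emph{data at time $t$} we mean a
triple $(\omega,\chi,p)$ with $\omega\in L^2(\F_t;\bW)$, $\chi\in L^2(\F_t;\sK)$ and
$p\in\R$. To such data we associate the equations of \eqref{abstract} on $[t,T]$,
with boundary conditions
\begin{equation}\label{restart}
X_t=\chi,\qquad Y_T=p+G(W)+g(X_T),\qquad\text{where } W=\omega\oplus_tB .
\end{equation}
The original problem has $t=0$ and $p=0$.

We call $[t_0,T]$ \emph{regular with constant $\ell\ge L$} if there is a deterministic
function $u:[t_0,T]\times\bW\times\sK\times\R\to\R$ with the following properties for
every $t\in[t_0,T]$.
\begin{enumerate}
\item[(R1)] For all data at time $t$ there is a unique solution, and
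$Y_t=u(t,\omega,\chi,p)$.
\item[(R2)] The function $u(t,\cdot)$ is Lipschitz in $(\omega,x,p)$ and is
$\ell$-Lipschitz in $x$.
\end{enumerate}
Then $u(t,\cdot)$ depends on $\omega$ only through $\omega^t$. The restriction of a
solution to $[s,T]$ is a solution with data $(W^s,X_s,p)$. Hence
\begin{equation}\label{flow}
Y_s=u(s,W,X_s,p)\quad\text{a.s.,}\qquad s\ge t\vee t_0 .
\end{equation}
The interval $\{T\}$ is regular with constant $L$.

Suppose that $[t_1,T]$ is regular with constant $\ell$, and let $\ell_1$ be a Lipschitz
constant of $u(t_1,\cdot)$ in $(\omega,p)$. Take data at time $t=t_1-h$, with $h\le1$.
Given a square-integrable pair $(Y,Z)$ on $[t,t_1]$, solve the forward equation for
$X$. Then let $(Y',Z')$ solve the backward equation with driver $f(s,X_s,\cdot,\cdot)$
and terminal value $u(t_1,W,X_{t_1},p)$. For two inputs and two sets of data,
\eqref{gronwall} and Lemma \ref{lem:bsde} give
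\begin{align*}
\bigl\|\sup\|\Delta X\|\bigr\|_2&\le C\bigl(\|\Delta\chi\|_2+\sqrt h\,\cN(\Delta Y,\Delta Z)\bigr),\\
\cN(\Delta Y',\Delta Z')&\le C\bigl(\ell\,\bigl\|\sup\|\Delta X\|\bigr\|_2
+\ell_1\|\Delta\omega\|_2+\ell_1|\Delta p|\bigr).
\end{align*}
Thus there is $c_0=c_0(L)\in(0,1]$ such that $(Y,Z)\mapsto(Y',Z')$ is a
$\frac12$-contraction whenever $h\le c_0\ell^{-2}$. Its fixed points satisfy
\begin{equation}\label{local}
\bigl\|\sup\|\Delta X\|\bigr\|_2+\cN(\Delta Y,\Delta Z)
\le C\bigl(\ell\|\Delta\chi\|_2+\ell_1\|\Delta\omega\|_2+\ell_1|\Delta p|\bigr).
\end{equation}

By (R1) at time $t_1$, a triple is a solution on $[t,T]$ exactly when it is this fixed
point followed by the solution with data $(W^{t_1},X_{t_1},p)$. This gives existence
and uniqueness on $[t,T]$.

For deterministic data, the iterates starting from $(0,0)$ are adapted to the
increments of $B$ after time $t$, and so is the fixed point. Therefore $Y_t$ is a
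constant, which we call $u(t,\omega,x,p)$. By \eqref{local}, this function is Lipschitz,
and it is $C\ell$-Lipschitz in $x$. The identity in (R1) extends to finitely valued data
by pasting solutions over an $\F_t$-measurable partition. It extends to all data by
\eqref{local} and the separability of $\bW\times\sK$. We have shown that
$[(t_1-c_0\ell^{-2})^+,T]$ is regular, with a possibly larger constant.

\step{Step 2: A one-sided estimate.}
Let $\zeta$ be progressively measurable with $\E\int\zeta^2\de s<\infty$. A
\emph{solution with defect $\zeta$} is a triple $(X,Y,Z)$, with $(Y,Z)$ square
integrable, that satisfies the forward equation and
\[
\de Y_s=-\bigl(f(s,X_s,Y_s,Z_s)+\zeta_s\bigr)\de s+Z_s\,\de B_s .
\]
We claim the following, after decreasing $c_0(L)$ if necessary. Let $\ell\ge1$ and
$0<h\le c_0\ell^{-2}$. Let $(X^j,Y^j,Z^j)$, $j=1,2$, be solutions with defects $\zeta^j$
on $[t,t+h]$ such that
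\[
X^1_t=X^2_t,\qquad Y^1_{t+h}-Y^2_{t+h}\le\ell\,\|X^1_{t+h}-X^2_{t+h}\| .
\]
Then
\begin{equation}\label{onesided}
\E\bigl[((Y^1_t-Y^2_t)^+)^2\bigr]\le32\,h\,Q,\qquad
Q:=\E\int_t^{t+h}\bigl((\zeta^1_s-\zeta^2_s)^+\bigr)^2\de s .
\end{equation}

Put $D=Y^1-Y^2$ and $\tau=\inf\{s\ge t:D_s\le0\}\wedge(t+h)$. Then $D>0$ on $[t,\tau)$
and $D_\tau^+\le\ell\|\Delta X_\tau\|$. On $\{D_t\le0\}$ we have $\tau=t$. It\^o's formula
for $D^2$ on the complementary event gives, for every $s\in[t,t+h]$,
\begin{equation}\label{ito}
\E(D^+_{s\wedge\tau})^2+\E\int_{s\wedge\tau}^\tau|\Delta Z_r|^2\de r\le A,
\end{equation}
where
\[
A=\ell^2\,\E\|\Delta X_\tau\|^2+2\,\E\int_t^\tau D_r
\bigl(L\|\Delta X_r\|+LD_r+L|\Delta Z_r|+(\zeta^1_r-\zeta^2_r)^+\bigr)\de r<\infty .
\]
Set
\[
J=\frac1h\,\E\int_t^\tau D_r^2\,\de r+\E\int_t^\tau|\Delta Z_r|^2\de r .
\]
Averaging \eqref{ito} over $s$ bounds the first term of $J$ by $A$, and taking $s=t$
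bounds the second. Hence $J\le2A$. By \eqref{gronwall},
$\E\sup_{[t,\tau]}\|\Delta X\|^2\le ChJ$. The Cauchy--Schwarz inequality now yields
\[
A\le C(\ell^2h+\sqrt h)J+2\sqrt{hJQ}.
\]
Choose $c_0$ so that $C(c_0+\sqrt{c_0})\le\frac14$. Then $A\le\frac12A+2\sqrt{2hAQ}$, that
is, $A\le32hQ$. Together with \eqref{ito} at $s=t$, this proves \eqref{onesided}.

\step{Step 3: Comparison.}
In Steps 3--6, $[t_0,T]$ is regular with constant $\ell$, $t\in[t_0,T]$, and
$(\omega,x,p)$ are deterministic data at time $t$.

Let $(\widehat X,\widehat Y,\widehat Z)$ be a solution on $[t,T]$ with nonpositive defect.
We claim that
\begin{equation}\label{comparison}
\widehat X_t=x,\quad \widehat Y_T\le p+G(W)+g(\widehat X_T)
\quad\Longrightarrow\quad \widehat Y_t\le u(t,\omega,x,p).
\end{equation}
Take a partition $t=s_0<\dots<s_n=T$ with mesh at most $c_0\ell^{-2}$. We show by
backward induction that $\widehat Y_{s_k}\le u(s_k,W,\widehat X_{s_k},p)$. For $k=n$ this is
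the hypothesis. Suppose that it holds for $k+1$, and let $(X,Y,Z)$ be the solution with
data $(W^{s_k},\widehat X_{s_k},p)$ at time $s_k$. By \eqref{flow} and (R2),
\[
\widehat Y_{s_{k+1}}-Y_{s_{k+1}}\le\ell\,\|\widehat X_{s_{k+1}}-X_{s_{k+1}}\| .
\]
Estimate \eqref{onesided} applies with $Q=0$ and gives
$\widehat Y_{s_k}\le Y_{s_k}=u(s_k,W,\widehat X_{s_k},p)$. This proves \eqref{comparison}.

Applying \eqref{comparison} to exact solutions, we see that
$u(t,\omega,x,p)\le u(t,\omega',x,p')$ whenever
$p+G(\omega\oplus_t\beta)\le p'+G(\omega'\oplus_t\beta)$ for all $\beta\in\bW$. In particular,
$u$ is nondecreasing in $p$. Since $\omega\oplus_t\beta-\omega'\oplus_t\beta=(\omega-\omega')^t$,
assumption A\ref{A5} also gives
\begin{align}
u(t,\omega,x,p)&\le u\bigl(t,\omega',x,p+\Lambda\|(\omega-\omega')^t\|_\infty\bigr),\label{path}\\
u(t,\omega,x,p+\sigma\varphi(t))&\le u(t,\omega+\varphi,x,p)
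\qquad\text{for nondecreasing }\varphi\in\bW .\label{translate}
\end{align}

\step{Step 4: Displacements of the forward state.}
We claim that, with $R=Le^{2LT}$,
\begin{equation}\label{cone}
u(t,\omega,x,p)\le u\bigl(t,\omega,x',p+R\|x-x'\|\bigr),\qquad x,x'\in\sK .
\end{equation}
The point is that $R$ does not depend on $\ell$. Let $(X,Y,Z)$ be the solution with data
$(\omega,x,p)$, and put
\[
q(s)=\|x-x'\|\,e^{2L(s-t)},\qquad \eta(s)=\tfrac12\bigl(q(s)-q(t)\bigr).
\]
Set $\widehat Y=Y+\eta$. Let $\widehat X$ solve the forward equation from $x'$ with input
$(\widehat Y,Z)$. Then
\[
\|\widehat X_s-X_s\|\le q(t)+L\int_t^s\bigl(\|\widehat X_r-X_r\|+\eta(r)\bigr)\de r .
\]
The function $q-\eta$ satisfies this relation with equality. Gronwall's lemma therefore
gives $\|\widehat X-X\|+\eta\le q$.

Since $\eta'=Lq$, the triple $(\widehat X,\widehat Y,Z)$ has the bounded defect
\[
f(s,X_s,Y_s,Z_s)-f(s,\widehat X_s,\widehat Y_s,Z_s)-\eta'(s)\le Lq(s)-Lq(s)=0 .
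\]
Moreover, as $L\ge1$,
\[
\widehat Y_T=p+G(W)+g(X_T)+\eta(T)\le p+Lq(T)+G(W)+g(\widehat X_T).
\]
Because $\widehat Y_t=u(t,\omega,x,p)$, the claim follows from \eqref{comparison}.

For $\delta\ge0$, define
\[
\varpi(\delta)=\sup\bigl\{u(t,\omega,x,p+\delta)-u(t,\omega,x,p):\
t\in[t_0,T],\ \omega\in\bW,\ x\in\sK,\ p\in\R\bigr\}.
\]
Inequalities \eqref{path} and \eqref{cone} imply
\begin{align}
|u(t,\omega,x,p)-u(t,\omega',x,p)|&\le\varpi\bigl(\Lambda\|(\omega-\omega')^t\|_\infty\bigr),\label{mod-path}\\
|u(t,\omega,x,p)-u(t,\omega,x',p)|&\le\varpi\bigl(R\|x-x'\|\bigr).\label{mod-state}
\end{align}
It remains to estimate $\varpi$.

\step{Step 5: The time scale $\ell^{-4/3}$.}
We prove that
\begin{equation}\label{coarse}
\varpi(\delta)\le C\bigl(\sigma^{-1}\ell^{2/3}\delta+\ell^{-1/3}\bigr).
\end{equation}
Let $D$ be the difference of the backward components of the solutions with data
$(\omega,x,p+\delta)$ and $(\omega,x,p)$. At time $s$, both forward components are within
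distance $L(s-t)$ of $x$. Hence
\[
\de D_s=-(\alpha_sD_s+\beta_s\Delta Z_s+\zeta_s)\,\de s+\Delta Z_s\,\de B_s
\]
for progressively measurable processes with $|\alpha|,|\beta|\le L$ and
$|\zeta_s|\le2L^2(s-t)$. Solving this linear equation gives, for $0\le\tau\le T-t$,
\begin{equation}\label{linear}
D_t\le e^{LT}\bigl(\E[M D^+_{t+\tau}]+2L^2\tau^2\bigr).
\end{equation}
Here $M$ is the stochastic exponential of $\int\beta\,\de B$ over $[t,t+\tau]$, so that
$\E M=1$ and $\|M-1\|_2\le C\sqrt\tau$. Taking $\tau=T-t$, we obtain
\begin{equation}\label{rough}
D_t\le C(\delta+T-t),\qquad\text{and therefore}\qquad\varpi(\delta)\le C(1+\delta).
\end{equation}

Now let $\tau=\ell^{-4/3}$. If $T-t\le\tau$, the first bound in \eqref{rough} already
has the form required in \eqref{coarse}. Otherwise, freeze the forward state and set
\[
V(p)=u(t+\tau,W,x,p).
\]
By \eqref{flow} and (R2), $D_{t+\tau}\le V(p+\delta)-V(p)+2L\ell\tau$. By \eqref{rough},
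$0\le V(p+\delta)-V(p)\le C(1+\delta)$. Thus \eqref{linear} yields
\begin{equation}\label{frozen}
D_t\le C\Bigl(\E[V(p+\delta)-V(p)]+(1+\delta)\sqrt\tau+\ell\tau\Bigr).
\end{equation}

To estimate the expectation, suppose first that $\delta\le\sigma\sqrt\tau$. Put
\[
k=\frac\delta{\sigma\tau},\qquad \varphi(s)=k\bigl((s-t)^+\wedge\tau\bigr),\qquad
\Gamma=\exp\Bigl(k(B_{t+\tau}-B_t)-\tfrac12k^2\tau\Bigr).
\]
Then $\sigma\varphi(t+\tau)=\delta$. By \eqref{translate} and the Cameron--Martin formula,
\[
\E V(p+\delta)\le\E\,u(t+\tau,W+\varphi,x,p)=\E[\Gamma\,V(p)].
\]
Let $u_0=u(t+\tau,\omega^t,x,p)$, which is deterministic. By \eqref{mod-path} and
\eqref{rough},
\[
|V(p)-u_0|\le C\Bigl(1+\sup_{s\in[t,t+\tau]}|B_s-B_t|\Bigr).
\]
Also $\|\Gamma-1\|_2^2=e^{k^2\tau}-1\le2k^2\tau$, because $k^2\tau\le1$. Consequently
\[
\E[V(p+\delta)-V(p)]\le\E\bigl[(\Gamma-1)(V(p)-u_0)\bigr]\le Ck\sqrt\tau
=\frac{C\delta}{\sigma\sqrt\tau}.
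\]
This bound is uniform in $p$, so it extends to every $\delta\ge0$ by subdividing
$[p,p+\delta]$. Insert it into \eqref{frozen}. Since $\sqrt\tau=\ell^{-2/3}$ and
$\ell\tau=\ell^{-1/3}$, we obtain \eqref{coarse}.

\step{Step 6: The time scale $\ell^{-2}$.}
We now remove the additive term in \eqref{coarse} and prove that
\begin{equation}\label{fine}
\varpi(\delta)\le C\sigma^{-2}\ell^{2/3}\delta .
\end{equation}
Let $h=c_0\ell^{-2}$. If $T-t\le h$, we apply \eqref{local} to the interval $\{T\}$, which
is regular with constant $L\le\ell$. It gives
$u(t,\omega,x,p+\delta)-u(t,\omega,x,p)\le C\delta$, which suffices. We may therefore assume
$t+h<T$. By subdivision, we may also assume $\delta\le\sigma h$. Put
\[
k=\frac\delta{\sigma h}\le1,\qquad \varphi(s)=k\bigl((s-t)^+\wedge h\bigr).
\]

By Step 1, on $[t,t+h]$ the solution with data $(\omega,x,p)$ is a functional of the
increments of $B$ after $t$. Let $(\widetilde X,\widetilde Y,\widetilde Z)$ be the same
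functional evaluated at $B+\varphi$. By Girsanov's theorem, it satisfies the same
equations with $\de B$ replaced by $\de B+k\,\de s$. It is square integrable by the last
assertion of Lemma \ref{lem:bsde} and the Cauchy--Schwarz inequality. Thus it is a
solution with defect $-k\widetilde Z$, and
\begin{equation}\label{shifted}
\widetilde X_t=x,\qquad\widetilde Y_t=u(t,\omega,x,p),\qquad
\widetilde Y_{t+h}=u(t+h,W+\varphi,\widetilde X_{t+h},p).
\end{equation}

We first show that $\widetilde Z$ has small energy. Let $y_0=u(t+h,\omega^t,x,p)$ and
$B^*=\sup_{s\in[t,t+h]}|B_s-B_t|$. By (R2) and \eqref{mod-path},
\[
|\widetilde Y_{t+h}-y_0|\le L\ell h+\varpi\bigl(\Lambda(B^*+h)\bigr).
\]
Since $\|B^*\|_2\le2\sqrt h\le2\ell^{-1}$, estimate \eqref{coarse} gives
$\|\widetilde Y_{t+h}-y_0\|_2\le C\sigma^{-1}\ell^{-1/3}$.

The backward equation with terminal value $y_0$ and driver $f(s,x,y,z)-kz$ has
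deterministic data, so its martingale integrand is zero. Its driver differs by at most
$L^2h$ from $f(s,\widetilde X_s,y,z)-kz$, which is the driver of
$(\widetilde Y,\widetilde Z)$. Lemma \ref{lem:bsde} therefore yields
\begin{equation}\label{energy}
\Bigl(\E\int_t^{t+h}|\widetilde Z_s|^2\de s\Bigr)^{1/2}\le C\sigma^{-1}\ell^{-1/3}.
\end{equation}

Let $(X',Y',Z')$ be the solution with data $(\omega,x,p+\delta)$. Since
$\sigma\varphi(t+h)=\delta$, relations \eqref{flow}, \eqref{translate} and \eqref{shifted} give
\[
Y'_{t+h}\le u(t+h,W+\varphi,X'_{t+h},p)
\le\widetilde Y_{t+h}+\ell\,\|X'_{t+h}-\widetilde X_{t+h}\| .
\]
Hence Step 2 applies with $\zeta^1-\zeta^2=k\widetilde Z$. By \eqref{onesided} and
\eqref{energy},
\[
u(t,\omega,x,p+\delta)-u(t,\omega,x,p)\le C\sqrt h\,k\,\sigma^{-1}\ell^{-1/3}
=\frac{C\,\delta\,\ell^{-1/3}}{\sigma^2\sqrt h}\le C\sigma^{-2}\ell^{2/3}\delta .
\]
This proves \eqref{fine}.

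\step{Step 7: Continuation to time zero.}
Let $[t_0,T]$ be regular, and let $\ell\ge L$ be the smallest constant for which (R2)
holds. By \eqref{mod-state} and \eqref{fine},
\[
\ell\le\max\{L,\ C\sigma^{-2}\ell^{2/3}\}.
\]
Hence $\ell\le\ell_*:=C_2\sigma^{-6}$ for some $C_2=C_2(L,\Lambda,T)$. Every regular
interval is thus regular with constant $\ell_*$. By Step 1, it can be extended to the left
by the fixed length $c_0\ell_*^{-2}$, or up to zero. After finitely many extensions,
$[0,T]$ is regular with constant $\ell_*$.

This proves existence, uniqueness and the bound on $\Delta Y_0$. Finally, apply
\eqref{local}, with $\Delta\omega=0$ and $\Delta p=0$, on consecutive intervals of length at
most $c_0\ell_*^{-2}$. This gives \eqref{stability}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Take $\sE=\mathscr F(U)$, $\sK=\cP(U)$, $g=0$ and
\[
v(t,\lambda,y,z)=F\bigl(z,(y,\lambda),\delta_{(y,\lambda)}\bigr),\qquad
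f(t,\lambda,y,z)=H\bigl(z,(y,\lambda),\delta_{(y,\lambda)}\bigr).
\]
These coefficients are admissible by A\ref{A1}, A\ref{A2}, \eqref{bounded} and Lemma
\ref{lem:invariance}, so Theorem \ref{thm:scalar} applies. If the marks are deterministic,
a solution of \eqref{limit} is $\F^B$-adapted. Then $m_t$ is the Dirac mass at
$(\overline Y{}^i_t,\overline\mu^i_t)$, and \eqref{limit} is the one-agent system with $G$
replaced by $\gamma^1+G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
We write the whole population as a single system of the form \eqref{abstract}.

\step{Step 1: Reduction to one backward equation.}
For a flow of measures $m$, consider the Lipschitz backward equation
\begin{equation}\label{common}
S_t=G(B)+\int_t^T\bigl(bS_s+H_0(Z_s,m_s)\bigr)\de s-\int_t^TZ_s\,\de B_s .
\end{equation}
Take any solution of \eqref{system}. By A\ref{A6}, each pair
$(Y^i_t-e^{b(T-t)}\gamma^i,Z^i_t)$ solves \eqref{common} with $m=\nu^N$. By Lemma
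\ref{lem:bsde} these pairs coincide, so
\begin{equation}\label{offset}
Y^i_t=S_t+e^{b(T-t)}\gamma^i,\qquad Z^i=Z .
\end{equation}
The same representation holds for any solution of \eqref{limit}. In that case $(S,Z)$ is
$\F^B$-adapted, because $m$ is.

Let $\pi$ be a probability measure on a Polish space $I$. Put
$\sE=L^1(I,\pi;\mathfrak S)$ and $\sK=L^1(I,\pi;\Y)$. For
$x=(\gamma_\iota,\lambda_\iota)_{\iota\in I}\in\sK$, let $\Psi(t,x,y)$ be the image of $\pi$
under $\iota\mapsto(y+e^{b(T-t)}\gamma_\iota,\lambda_\iota)$. Coupling equal indices gives
\begin{equation}\label{psi}
\W_1\bigl(\Psi(t,x,y),\Psi(t,x',y')\bigr)\le e^{|b|T}\|x-x'\|+|y-y'| .
\end{equation}
Define $g=0$ and
\begin{align*}
v(t,x,y,z)_\iota&=\Bigl(0,\ F\bigl(z,(y+e^{b(T-t)}\gamma_\iota,\lambda_\iota),\Psi(t,x,y)\bigr)\Bigr),\\
f(t,x,y,z)&=by+H_0\bigl(z,\Psi(t,x,y)\bigr).
\end{align*}
By \eqref{psi}, \eqref{bounded} and Lemma \ref{lem:invariance}, these coefficients are
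admissible. The constant depends only on $L_H,L_F,\kappa,T$, and not on $(I,\pi)$.

Take $I=\{1,\dots,N\}$ with the uniform measure, and $\chi=(\Theta^1,\dots,\Theta^N)$. By
\eqref{offset}, system \eqref{system} is equivalent to \eqref{abstract} for the triple
$((\gamma^i,\mu^i)_{i\le N},S,Z)$. It therefore has a unique solution. We denote its common
backward pair by $(S^N,Z^N)$.

\step{Step 2: The conditional limit.}
Given $(S,Z,m)$ and $\theta=(\gamma,\lambda)\in\Y$, let $\mu^\theta$ be the $\cP(U)$-valued
solution of
\[
\mu^\theta_t=\lambda+\int_0^tF\bigl(Z_s,(S_s+e^{b(T-s)}\gamma,\mu^\theta_s),m_s\bigr)\de s .
\]
It exists by Lemma \ref{lem:invariance}, and it is Lipschitz in $\theta$ by Gronwall's lemma.
For $\varrho\in\cP_1(\Y)$, call an $\F^B$-adapted triple $(S,Z,m)$ a
\emph{$\varrho$-solution} if $m$ is continuous, $(S,Z)$ is a square-integrable solution of
\eqref{common}, and $m_t$ is the image of $\varrho$ under
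$\theta\mapsto(S_t+e^{b(T-t)}\gamma,\mu^\theta_t)$.

Let $x\in\sK$ be deterministic, with law $\varrho$ under $\pi$. A $\varrho$-solution gives a
solution of \eqref{abstract} starting from $x$, through
$X_t=(\gamma_\iota,\mu_t^{x_\iota})_{\iota\in I}$. Conversely, let $(X,S,Z)$ be the solution of
\eqref{abstract} starting from $x$. It is $\F^B$-adapted, since Theorem \ref{thm:scalar} also
applies in that filtration. Put $m_t=\Psi(t,X_t,S_t)$. With $(S,Z,m)$ frozen, $X$ and
$(\gamma_\iota,\mu^{x_\iota})_\iota$ solve the same Lipschitz equation in $\sK$. They coincide,
so $(S,Z,m)$ is a $\varrho$-solution. It follows that there is exactly one $\varrho$-solution,
and that it can be computed from any choice of $(I,\pi,x)$ with law $\varrho$.

By Step 1, a solution of \eqref{limit} has the form
\begin{equation}\label{copies}
\overline Y{}^i_t=S_t+e^{b(T-t)}\gamma^i,\qquad\overline Z{}^i=Z,\qquad
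\overline\mu^i=\mu^{\Theta^i},
\end{equation}
where $(S,Z,m)$ is $\F^B$-adapted and solves \eqref{common}. As $\Theta^i$ is independent of
$B$, the condition on $m$ in \eqref{limit} says exactly that $(S,Z,m)$ is a $\rho$-solution.
This proves existence and uniqueness for \eqref{limit}. Formula \eqref{copies} also shows
that the copies are conditionally i.i.d.

\step{Step 3: Dependence on the law of the marks.}
Let $\pi$ be an optimal coupling of $\varrho$ and $\varrho'$ on $I=\Y\times\Y$. The two
coordinate projections are elements of $\sK$ at distance $\W_1(\varrho,\varrho')$. By
\eqref{stability} and \eqref{psi}, the $\varrho$-solution and the $\varrho'$-solution satisfy
\[
\E\Bigl[\sup_{t\le T}|S_t-S'_t|^2+\int_0^T|Z_t-Z'_t|^2\de t
+\sup_{t\le T}\W_1(m_t,m'_t)^2\Bigr]\le C\,\W_1(\varrho,\varrho')^2 .
\]
For a deterministic $N$-tuple of marks, $(S^N,Z^N,\nu^N)$ is the $\rho^N$-solution.
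Comparing it with the $\rho$-solution $(S,Z,m)$ gives
\begin{equation}\label{aggregate}
\E\Bigl[\sup_{t\le T}|S^N_t-S_t|^2+\int_0^T|Z^N_t-Z_t|^2\de t
+\sup_{t\le T}\W_1(\nu^N_t,m_t)^2\Bigr]\le C\,\E\,\W_1(\rho^N,\rho)^2 .
\end{equation}
By pasting and the independence of $\F_0$ and $B$, this extends to finitely valued
$\F_0$-measurable tuples. By \eqref{stability}, both sides are continuous functions of the
tuple in $L^2(\F_0;\Y^N)$. Hence \eqref{aggregate} holds for $(\Theta^1,\dots,\Theta^N)$.

For every $i$ we have $Y^{i,N}-\overline Y{}^i=S^N-S$ and $Z^{i,N}-\overline Z{}^i=Z^N-Z$.
Gronwall's lemma also gives
\[
\sup_{t\le T}\|\mu^{i,N}_t-\overline\mu^i_t\|_\BL\le L_Fe^{L_FT}
\int_0^T\bigl(|Z^N_t-Z_t|+|S^N_t-S_t|+\W_1(\nu^N_t,m_t)\bigr)\de t .
\]
None of these right-hand sides depends on $i$, so \eqref{chaos} follows from
\eqref{aggregate}.

Finally, by the strong law of large numbers, $\rho^N$ converges to $\rho$ weakly and with its
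first moment, almost surely. Thus $\W_1(\rho^N,\rho)\to0$ almost surely. The squares are
bounded by $\frac2N\sum_i\|\Theta^i\|^2+2\E\|\Theta^1\|^2$, which is uniformly integrable.
Hence $\E\,\W_1(\rho^N,\rho)^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
All three examples contain the same deterministic problem.

\step{Step 1: A boundary value problem with two solutions.}
Let $r:\cP(U)\to\R$ be Lipschitz and nonconstant, and let $b\in\R$. Choose
$\lambda^-,\lambda^+\in\cP(U)$ with $r(\lambda^-)<r(\lambda^+)$. Replace $\lambda^-$ by the last
point of the segment $[\lambda^-,\lambda^+]$ at which $r$ takes the value $r(\lambda^-)$. Then
$r_0:=r-r(\lambda^-)$ is positive on $(\lambda^-,\lambda^+]$. For $\varepsilon>0$, put
$\psi(y)=\min\{1,y^+/\varepsilon\}$ and consider
\begin{equation}\label{bvp}
\dot\lambda_t=\psi(\alpha_t)(\lambda^+-\lambda_t),\qquad\lambda_0=\lambda^-,\qquad
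\alpha_t=\int_t^Te^{b(s-t)}r_0(\lambda_s)\,\de s .
\end{equation}
One solution is $(\lambda,\alpha)\equiv(\lambda^-,0)$.

Let $\mathcal C$ be the set of nondecreasing $1$-Lipschitz functions
$\vartheta:[0,T]\to[0,1]$ that equal $1-e^{-t}$ on $[0,T/2]$. It is nonempty, convex and
compact in the uniform norm. For $\vartheta\in\mathcal C$, set
$\lambda_t=\lambda^-+\vartheta_t(\lambda^+-\lambda^-)$ and define $\alpha\ge0$ by the last
formula in \eqref{bvp}. On $[T/2,T]$, the function $r_0(\lambda_s)$ has a positive lower bound
independent of $\vartheta$. We can therefore fix $\varepsilon>0$ such that
$\alpha\ge\varepsilon$ on $[0,T/2]$ for all $\vartheta\in\mathcal C$. The map
\[
\vartheta\longmapsto1-\exp\Bigl(-\int_0^\cdot\psi(\alpha_s)\,\de s\Bigr)
\]
is then continuous from $\mathcal C$ to itself. By Schauder's theorem it has a fixed point.
This gives a second solution of \eqref{bvp}, with $\alpha\ge0$ and $\alpha_0>0$.

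Below, all agents start from $\lambda^-$. The field $F$ has the form
$\psi(\phi)(\lambda^+-\lambda)$, where $\phi$ is a Lipschitz function of $(z,y,\Psi)$. Every such
field satisfies A\ref{A2}--A\ref{A4}, with $\kappa=1$.

\step{Step 2: Proof of (i).}
Take any nonconstant Lipschitz $r$ and $b=0$. Let $H=r_0(\lambda)$ and
$F=\psi(y)(\lambda^+-\lambda)$. Each solution of \eqref{bvp} gives the solution
$(Y,Z,\mu)=(\alpha,0,\lambda)$.

\step{Step 3: Proof of (ii).}
Take any nonconstant Lipschitz $r$ and $b=-\frac12$. Let
$n(w)=(\sin w,\cos w,0,\dots,0)\in\R^d$, and define
\[
H=r_0(\lambda)\,n\Bigl(\frac{y_1+z_{21}}\sigma\Bigr),\qquad
F=\psi\bigl(|z-\sigma\,{\rm Id}|\bigr)(\lambda^+-\lambda).
\]
The driver is a product of bounded Lipschitz functions, so A\ref{A1} holds. Write $B^{(1)}$
for the first coordinate of $B$ and $e_1$ for the first basis vector. For either solution of
\eqref{bvp}, set
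\[
Y_t=\sigma B_t+\alpha_t\,n(B^{(1)}_t),\qquad
Z_t=\sigma\,{\rm Id}+\alpha_t\,n'(B^{(1)}_t)\,e_1^{\top},\qquad\mu_t=\lambda_t .
\]
Then $Y_T=\sigma B_T$, $(Y_t)_1+(Z_t)_{21}=\sigma B^{(1)}_t$ and $|Z_t-\sigma\,{\rm Id}|=\alpha_t$.
In particular, the forward equation holds. Since $n''=-n$ and
$\dot\alpha=\frac12\alpha-r_0(\lambda)$, It\^o's formula gives
\[
\de Y_t=-r_0(\lambda_t)\,n(B^{(1)}_t)\,\de t+Z_t\,\de B_t ,
\]
which is the backward equation.

\step{Step 4: Proof of (iii).}
Use Step 1 with the given $r$ and $b$, and let
$F=\psi\bigl(2(y-\overline y(\Psi))\bigr)(\lambda^+-\lambda)$. For either solution of
\eqref{bvp}, let $(S,Z)$ solve the backward equation with terminal value $\xi^1$ and Lipschitz
driver
\[
(t,y,z)\longmapsto az+by+r(\lambda^-)
+H_1\bigl(\tfrac12\delta_{(y+\alpha_t,\lambda_t)}+\tfrac12\delta_{(y,\lambda^-)}\bigr).
\]
Set $(Y^1,Z^1,\mu^1)=(S+\alpha,Z,\lambda)$ and $(Y^2,Z^2,\mu^2)=(S,Z,\lambda^-)$. The argument
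of $\psi$ is $\alpha$ for the first agent and $-\alpha\le0$ for the second, so both forward
equations hold. The second backward equation holds by construction. The first follows from
it, because $-\dot\alpha=b\alpha+r(\lambda)-r(\lambda^-)$ and $\alpha_T=0$. We obtain one
symmetric and one asymmetric solution. Exchanging the two agents gives a third.
\end{proof}

\section{Application: replicator dynamics with a common shock}\label{sec:app}

We return to the adaptive-strategy model of \cite[Section 5]{MH}. Let $d=1$ and
$U=\{1,\dots,K\}$. The strategy weights follow the replicator rule
\begin{gather*}
F(z,(y,\lambda),\Psi)(j)=\lambda(j)\Bigl(q_j(y,\Psi)-\sum_{k}\lambda(k)q_k(y,\Psi)\Bigr),\\
q_j(y,\Psi)=\alpha_j\tanh y+\beta_j\int\tanh y'\,\Psi(\de y',\de\lambda').
\end{gather*}
The driver is
\[
H(z,(y,\lambda),\Psi)=az+by+c\,\overline y(\Psi)+\sum_jr_j\lambda(j)
+\sum_j\widetilde r_j\int\lambda'(j)\,\Psi(\de y',\de\lambda'),
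\]
and the terminal values are $\xi^i=\gamma^i+\sigma B_T$, with $\E|\gamma^1|^2<\infty$. The
vector $r$ is a private return on the agent's own strategy. The vector $\widetilde r$, which
is zero in \cite{MH}, is a return that everyone receives from the average strategy.

\begin{cor}\label{cor:app}
Let $\sigma\ne0$ and $T>0$, and let the parameters $a,b,c,\alpha,\beta,\widetilde r$ be
arbitrary.
\begin{enumerate}
\item[(i)] If the marks are deterministic, the conditional limit has a unique solution for
every $r$.
\item[(ii)] If $r_1=\dots=r_K$, the particle systems and the conditional limit have unique
solutions, and \eqref{chaos} holds. For finitely many types, the squared errors are
$O(N^{-1})$.
\end{enumerate}
\end{cor}

\begin{proof}
Assumptions A\ref{A1}--A\ref{A4} are verified for $\widetilde r=0$ in
\cite[Corollary 5.1]{MH}. The additional term is the integral of a Lipschitz function against
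$\Psi$, so it is Lipschitz for $\W_1$. Assumption A\ref{A5} holds by Remark
\ref{rem:examples}, and A\ref{A6} holds in case (ii). The claims follow from Theorems
\ref{thm:one} and \ref{thm:chaos} and Remark \ref{rem:rate}.
\end{proof}

The condition $\sigma\ne0$ is needed in this model too. Take $K=2$,
$\alpha=\widetilde r=(-1,1)$, $\gamma^i=0$ and $\overline\mu^i_0=(\frac12,\frac12)$, and set all
other parameters, including $\sigma$, equal to zero. Writing $\mu_t(2)-\mu_t(1)=\tanh A_t$, the
deterministic symmetric solutions are given by
\[
\dot A=\tanh Y,\qquad\dot Y=-\tanh A,\qquad A_0=0,\qquad Y_T=0 .
\]
The zero function is one solution. If we start from $Y_0=y>0$, the first zero of $Y$ is finite
and transversal, hence continuous in $y$. It tends to $\pi/2$ as $y\downarrow0$, by
linearization, and it is at least $y$. For every $T>\pi/2$ there is therefore a solution with
$Y_0>0$, and its negative is a third solution. By Corollary \ref{cor:app}, any $\sigma\neq0$
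leaves exactly one solution.

\section{Conclusion}

A monotone shock in a scalar terminal value makes the one-agent backward--forward system well
posed on every horizon, although no noise acts on the strategy. The positivity and
mass-conservation assumptions play a part in this, since they bound the forward velocity. For
drivers of common-value type, the result extends to heterogeneous populations and gives
conditional propagation of chaos at the sampling rate of the marks.

Some questions remain. The example in Theorem \ref{thm:sharp}(ii) uses the dependence of the
coefficients on $z$, and we have not settled the case $d\ge2$ without that dependence. The field
in Theorem \ref{thm:sharp}(iii) is not the replicator field of Section \ref{sec:app}, so our
results do not decide uniqueness in that model for several interacting agents with nonconstant
private returns. Finally, our constants diverge as $\sigma\to0$, and we do not claim that the
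exponent $6$ in Theorem \ref{thm:scalar} is optimal.

\end{document}
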